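# THE SIMULATION COST OF MODEL REFERENCE ADAPTIVE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference adaptive search optimizes a simulated objective by fitting sampling models to a sequence of Boltzmann reference distributions. We study how many observations are needed when one knows only that suitable models exist in a given family. For every family of finite pseudo-dimension, and noise variance at most $\sigma^2$, the worst-case cost is governed by a packing number $P$ of the family. A variant of the method finds an $\varepsilon$-optimal solution with about $P(1+\sigma^2/\varepsilon^2)$ observations, and no algorithm does substantially better. The bounds agree up to constant factors in the arguments of $P$, the number of iterations, the pseudo-dimension, and logarithmic terms, including the logarithm of the initial probability of a near-optimal solution. The worst case is over objectives and initial distributions, the quality of the models is assumed known, and only observations are counted.

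When the reference distributions lie within Kullback-Leibler distance $D$ of the family, and the dimension $n$ is large relative to $D$, the cost grows with $D$ like $n^{\Theta(D)}$ for product models and like $\exp(e^{\Theta(D)})$ for normal models. Closed-form parameter updates attain both orders. For Markov chain models the cost is exponential in $n$ for every $D>0$.

**Keywords:** stochastic optimization, global optimization, model-based search, sample complexity.

## 1. Introduction

Many design problems call for the global maximization of a function that can be observed only through simulation. Model-based methods, such as the cross-entropy method [16] and model reference adaptive search (MRAS) [8], alternate between drawing candidates from a probability model and refitting that model. Hu, Fu, and Marcus [9] extended MRAS to noisy objectives. Their method, SMRAS, follows a sequence of reference distributions that concentrates on the optimum, and replaces each by its Kullback-Leibler (KL) projection on an exponential family. They prove almost sure convergence with geometrically growing sample sizes, and leave the rate open.

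That theorem holds however poorly the family approximates the reference distributions, so it does not explain why a model should help. The premise of the method is a different statement: *if the family can represent the reference distributions, then the search should be fast.* This is not obvious. Each model is learned from samples of its predecessor, and a region missed at one iteration may dominate later. A related obstruction is known for tempering [18].

Later work reduced the growth of the sample size [10] and obtained rates under local regularity conditions [19], [5]. For a *given* sampling distribution, the sample size needed by importance sampling is roughly the exponential of the KL distance [4].

The closest finite-sample result is due to Awasthi, Gollapudi, Kumar, and Munagala [1]. They obtain polynomial bounds for a version of MRAS by assuming that the *learned* model covers all but a very small part of its target, and they verify this for objectives between known quadratic envelopes. Hashimoto, Yadlowsky, and Duchi [7] obtain linear rates when the level sets belong to a class with a small disagreement coefficient. Both are sufficient conditions. For general classes of objectives, Hanneke and Wang [6] characterize finiteness of the cost by a maximin hitting probability, which determines the cost itself only up to an exponential gap.

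In this paper we determine for which families the premise is true. We assume that good models exist, and assume nothing about learning them. The deciding quantity is the *branching number* $P(w,\alpha)$. It counts the disjoint regions into which models can lead while agreeing with a common distribution. Here $w$ is the sampling effort needed by a search that is told the right models, and $\alpha$ is the share of the reference distribution that it follows.

Theorem 1 gives an algorithm whose cost is nearly linear in the branching number, for any family of finite pseudo-dimension. Theorem 2 gives a corresponding lower bound for all algorithms, with a worst-case initial distribution. Table 1 gives the results for three standard families. In these three cases the lower bounds also hold with an initial distribution from the family.

**Table 1.** *Orders of growth in $w$ and $D$, for fixed $\alpha$ and alphabet size, and $n$ large relative to $w$ and $D$. The last column omits the factor $1+\sigma^2/\varepsilon^2$ and the polynomial factors of Theorem 3.*

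| Family in dimension $n$ | Branching number | Cost at KL distance $D$ |
|---|---|---|
| Product distributions | $n^{\Theta(\ln w)}$ | $n^{\Theta(D)}$ |
| Multivariate normal | $\exp(w^{2+o(1)})$ | $\exp(e^{\Theta(D)})$ |
| Markov chains on three letters | at least $2^n$ for $w\ge2$ | at least $2^n/8$ for every $D>0$ |

Thus a nearly perfect fit by a model with $O(n)$ parameters need not help at all. The general theorem also gives a nearly optimal noisy rate, in fixed dimension, for objectives whose near-optimal sets are comparable in volume to those of an unknown concave minorant (Corollary 2).

Section 2 defines the two main notions and describes the algorithm. Section 3 proves the general bounds. Section 4 treats continuous and combinatorial examples, and Section 5 lists open questions.

## 2. The Covering Model Reference Adaptive Search Method

We wish to maximize a measurable function $J(x)=E_\psi[\mathcal J(x,\psi)]$ on a $\sigma$-finite measure space $(\mathbb X,\nu)$, where $J^*:=\sup J<\infty$. A point is $\varepsilon$-optimal if $J(x)\ge J^*-\varepsilon$.

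All densities and integrals are taken with respect to $\nu$. We write $f(A)=\int_A f$, $f(\cdot|A)=f1_A/f(A)$, and $\mathcal D(g,f)=\int g\ln(g/f)$. The letter $C$ denotes absolute constants. An initial density $g_0$ is given.

**Assumption L1.** *Observations are independent replications. An observation at $x$ has mean $J(x)$ and variance at most $\sigma^2$, where $\sigma\ge0$ is known.*

**Assumption A1.** *$g_0\{J\ge J^*-\varepsilon/2\}\ge p$ for a known $p>0$.*

Blind sampling from $g_0$ needs about $1/p$ candidates, which is typically exponential in the dimension. We seek bounds that involve only $\ln(1/p)$.

### 2.1. Reference Distributions and Tracking

For a schedule $0=\beta_0<\beta_1<\dots<\beta_K$, the reference distributions are
$$g_k=e^{\beta_kJ}g_0/Z_k,\qquad Z_k=\int e^{\beta_kJ}g_0 .$$
With $\beta_k$ proportional to $k$, this is sequence (3) of [9] for an exponential performance function.

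Let $\mathcal F$ be a family of densities, called *models*. Its pseudo-dimension is the Vapnik-Chervonenkis (VC) dimension of the sets $\{(x,y):y<f(x)\}$, $f\in\mathcal F$. We assume that it is at most $m$, where $m\ge1$. For an exponential family with $d$ sufficient statistics, one may take $m=d+1$. As is customary, suprema over $\mathcal F$ and the choices made by an algorithm are assumed measurable.

**DEFINITION 1.** *Let $w\ge1$ and $\alpha\in(0,1]$. The family* tracks *$J$ at level $(w,\alpha)$ if there are models $f_0,\dots,f_K$ and densities $u_0,\dots,u_K$ such that*
$$u_k\le\min\{g_k/\alpha,\;wf_k\}\quad(0\le k\le K),\qquad u_k\le wf_{k-1}\quad(1\le k\le K).$$

So $u_k$ is a share $\alpha$ of the reference distribution that both the old and the new model cover within a factor $w$. The rest of $g_k$ is unrestricted and may contain any number of other modes. Neither $f_k$ nor $u_k$ is known to the algorithm.

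We say that $\mathcal F$ *fits $J$ within $D$* if for every $k$ some model $f_k$ has $\mathcal D(g_k,f_k)\le D$. This is the criterion that MRAS minimizes. Since $\int_{f>g}g\ln(f/g)\le1$, the bound $\mathcal D(g,f)\le D$ implies
$$\int g\ln^+(g/f)\le D+1,\qquad g\{g>e^tf\}\le (D+1)/t\quad(t>0).\tag{1}$$
On a short explicit schedule, fit implies tracking.

**LEMMA 2.1.** *Assume A1 and $J^*-\int Jg_0\le V$, with $V>0$. Put $\ell=\ln(16/p)$ and $B=2\ell/\varepsilon$, and use the schedule*
$$\beta_1=\min\{B,\tfrac1{8V}\},\qquad \beta_{k+1}=\min\{B,(1+\tfrac1{16\ell})\beta_k\},\qquad\beta_K=B.\tag{2}$$
*Then $K\le C\ell\ln(2+\ell V/\varepsilon)$ and $\int(g_k-g_{k-1})^+\le1/8$.*

*If $W\ge1$ and for every $k$ some model satisfies $\int(g_k-Wf_k)^+\le1/8$, then $\mathcal F$ tracks $J$ at level $(2W,1/2)$. If $\mathcal F$ fits $J$ within $D$, one may take $W=e^{8(D+1)}$.*

*Proof.* The bound on $K$ is immediate. The function $\Psi(\beta)=-\ln\int e^{\beta(J-J^*)}g_0$ is concave and nondecreasing, with $\Psi(0)=0$. Jensen's inequality gives $\Psi(\beta)\le\beta V$, and A1 gives $\Psi(B)\le2\ell$. Hence $\Delta_k:=\Psi(\beta_k)-\Psi(\beta_{k-1})$ is at most $1/8$: for $k=1$ directly, and for $k>1$ because $\Delta_k\le(\beta_k/\beta_{k-1}-1)\Psi(\beta_{k-1})$. Since $g_k\le e^{\Delta_k}g_{k-1}$, we get $\int(g_k-g_{k-1})^+\le1/8$.

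It follows that $\int\min\{g_k,Wf_k,Wf_{k-1}\}\ge1-\frac18-\frac14>\frac12$. Normalize this minimum to obtain $u_k$, omitting the last term when $k=0$. The final claim follows from (1). □

**Remark 1:** A point selected by any rule from $W$ draws of $f_k$ has density at most $Wf_k$. If its law is within total variation $1/8$ of $g_k$, then $\int(g_k-Wf_k)^+\le1/8$. On schedule (2), tracking is therefore necessary for sampling the reference distributions from models in this way, even when the best models are supplied free of charge.

### 2.2. The Branching Number

For a density $h$, let
$$\mathcal N(h;w,\alpha)=\Big\{f\in\mathcal F:\int\min\{h/\alpha,\,wf\}\ge1\Big\}.$$
These are the models that cover a share $\alpha$ of $h$ within a factor $w$.

**DEFINITION 2.** *The* branching number *$P(w,\alpha)\in[1,\infty]$ is the supremum of the integers $Q$ for which there are a density $h$, models $f^1,\dots,f^Q\in\mathcal N(h;w,\alpha)$, and pairwise disjoint sets $A_1,\dots,A_Q$ with $f^j(A_j)\ge1/w$.*

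The branching number depends only on the family. It is nondecreasing in $w$ and nonincreasing in $\alpha$. The next lemma turns a bound on disjoint sets into a sampling distribution. Its conclusion is a local counterpart of the maximin condition in [6].

**LEMMA 2.2.** *Let $\mathcal V\subseteq\mathcal F$ be nonempty and $P$ a positive integer. Suppose that at most $P$ pairwise disjoint sets can each receive probability at least $1/(4w)$ from some member of $\mathcal V$. Then there is a density $q$ such that*
$$q(A)\ge\frac1{4P}\quad\text{whenever } f(A)\ge\frac1{2w}\text{ for some }f\in\mathcal V.\tag{3}$$
*Any such $q$ satisfies $\int\min\{u,4Pq\}\ge1/2$ for every density $u\le wf$ with $f\in\mathcal V$.*

*Proof.* Suppose that every density violates (3). We construct $f^j\in\mathcal V$ and sets $A_j$ with $f^j(A_j)\ge1/(2w)$, for $j=1,\dots,2P$, and put $v_j=f^j(\cdot|A_j)$. Start with $A_1=\mathbb X$. At step $j$, apply the violation to the average of $v_1,\dots,v_{j-1}$. This yields $f^j,A_j$ with $\sum_{i<j}v_i(A_j)<(j-1)/(4P)$. Summing over $j$,
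$$\sum_i v_i\Big(\bigcup_{j>i}A_j\Big)<P/2 .$$
So more than $P$ of the $2P$ terms are at most $1/2$. For these $i$, the sets $A_i\setminus\bigcup_{j>i}A_j$ are disjoint and have $f^i$-probability at least $1/(4w)$. This is a contradiction.

For the last claim, $E=\{u>4Pq\}$ satisfies $q(E)<1/(4P)$. By (3), $f(E)<1/(2w)$, and so $u(E)<1/2$. □

### 2.3. Algorithm Description

The method, called covering MRAS (CMRAS), is given in Figure 1. It retains the importance weights of SMRAS, truncated as in [11]. It keeps every model that explains enough of the weighted sample, and then samples from a distribution that covers them all.

> **Covering Model Reference Adaptive Search (CMRAS)**
>
> **Initialization:** Specify $(w,\alpha)$, the schedule, an integer $P\ge P(8w,\alpha/32)$, a sample size $N$, and replication numbers $M_k$. Set $\tau=4P$. Choose $q_0$ satisfying (3) for $\mathcal V_0=\mathcal N(g_0;w,\alpha)$.
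>
> **For $k=1,\dots,K$:**
>
> 1. **Sampling Candidate Solutions:** Draw $X_1,\dots,X_N$ independently from $q_{k-1}$.
> 2. **Performance Evaluation:** Let $Y_i$ be a median of batch means from $M_k$ observations at $X_i$. If $g_0(X_i)=0$, set $Y_i=-\infty$ without simulating. Put $\omega_i=e^{\beta_kY_i}g_0(X_i)/q_{k-1}(X_i)$.
> 3. **Selecting Models:** Find the largest $\gamma\in[0,\infty]$ with $\frac1N\sum_i\min\{\gamma\omega_i,\tau\}\le3/\alpha$, where $\infty\cdot0=0$. Set
> $$\mathcal V_k=\Big\{f\in\mathcal F:\ \frac1N\sum_i\min\Big\{\gamma\omega_i,\ \tau,\ \frac{wf(X_i)}{q_{k-1}(X_i)}\Big\}\ge\frac25\Big\}.$$
> 4. **Updating:** Choose $q_k$ satisfying (3) for $\mathcal V_k$. If there is none, set $q_k=q_{k-1}$.
>
> **Output** the candidate of iteration $K$ with the largest $Y_i$.

**Fig. 1.** *Covering Model Reference Adaptive Search*

Steps 3 and 4 use no observations. For a general family we make no claim about their computational cost. Section 4.3 gives a closed-form version for normal and product models.

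## 3. Complexity Analysis

Fix $\delta\in(0,1/2)$ and take, with $C$ large enough,
$$N=\big\lceil CP\,(m\ln(2P)+\ln(K/\delta))\big\rceil,\qquad M_k=\big\lceil C(1+\sigma^2\beta_k^2)\ln(NK/\delta)\big\rceil .\tag{4}$$

We first dispose of the noise. Use batches of size $\lceil 1+34\sigma^2\beta_k^2\rceil$. By Chebyshev's inequality, a batch mean is within $(\ln2)/(2\beta_k)$ of $J(X_i)$ with probability at least $3/4$. By Hoeffding's inequality, all the medians have this accuracy with probability at least $1-\delta/3$.

In the analysis we move any inaccurate median to the nearest accurate value. This changes the run with probability at most $\delta/3$. We may therefore assume that, with $z=Z_k/\sqrt2$,
$$\omega_i=z\,\xi_i\,\frac{g_k(X_i)}{q_{k-1}(X_i)},\qquad 1\le\xi_i\le2 .\tag{5}$$

We also use the following theorem of Li, Long, and Srinivasan [13]. Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, and let $a,v,\delta'\in(0,1/2)$. If $N\ge Ca^{-2}v^{-1}(d\ln(1/v)+\ln(1/\delta'))$, then with probability at least $1-\delta'$, the mean $\widehat E$ over $N$ independent samples satisfies
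$$|\widehat E\phi-E\phi|\le a(\widehat E\phi+E\phi+v)\quad\text{for all $\phi$ in the class.}\tag{6}$$

The next lemma shows that errors do not accumulate. Its conclusion restores its hypothesis with the same constants.

**LEMMA 3.1.** *Let $f_k,u_k$ be as in Definition 1. Condition on a history for which $f_{k-1}\in\mathcal V_{k-1}$ and $q_{k-1}$ satisfies (3) for $\mathcal V_{k-1}$. Then, with probability at least $1-\delta/(3K)$, we have $f_k\in\mathcal V_k$ and $q_k$ satisfies (3) for $\mathcal V_k$.*

*Proof.* Write $q=q_{k-1}$ and $\rho=g_k/(\alpha q)$ on $\{q>0\}$. For $t\in[0,\infty]$ and $f\in\mathcal F$, define
$$\phi_t=\min\{t\rho,\tau\},\qquad\phi_{t,f}=\min\{t\rho,\tau,wf/q\}.$$
The subgraphs of the $\phi_t$ are nested, and those of the functions $wf/q$ have VC dimension at most $m$. By Sauer's lemma, the subgraphs of all the $\phi$'s cut out at most $(j+1)(1+(ej/m)^m)$ subsets of any $j\ge m$ points. Their VC dimension is therefore at most $Cm$.

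Apply (6) to the functions $\phi/\tau$, with $a=1/11$ and $v=1/(10\tau)$. With probability at least $1-\delta/(3K)$, all of them satisfy
$$\widehat E\phi\le1.2\,E_q\phi+0.01,\qquad E_q\phi\le1.2\,\widehat E\phi+0.01 .\tag{7}$$
Assume (7). By (5), for any value of $\gamma$ and $t=\alpha z\gamma$, the first average in Step 3 lies in $[\widehat E\phi_t,\,2\widehat E\phi_t]$. The second lies in $[\widehat E\phi_{t,f},\,2\widehat E\phi_{t,f}]$.

Since $E_q\phi_1\le1/\alpha$, we have $2\widehat E\phi_1\le3/\alpha$. Thus the $\gamma$ selected in Step 3 corresponds to some $t\ge1$, which we now fix.

We show first that $f_k$ is retained. Since $u_k\le wf_{k-1}$, Lemma 2.2 gives
$$E_q\phi_{1,f_k}=\int\min\{g_k/\alpha,\tau q,wf_k\}\ge\int\min\{u_k,\tau q\}\ge\tfrac12 .$$
By (7), $\widehat E\phi_{t,f_k}\ge\widehat E\phi_{1,f_k}\ge0.49/1.2>2/5$. Hence $f_k\in\mathcal V_k$.

We show next that all retained models are near one density. Put $H=q\phi_t$. Since $\widehat E\phi_t\le3/\alpha$, (7) gives $\int H\le4/\alpha$. Every $f\in\mathcal V_k$ has $\widehat E\phi_{t,f}\ge1/5$, so
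$$\int\min\{H,wf\}=E_q\phi_{t,f}\ge0.19/1.2>1/8 .$$
With $h=H/\int H$ we have $8H\le32h/\alpha$. Therefore $\mathcal V_k\subseteq\mathcal N(h;8w,\alpha/32)$. By the choice of $P$, Lemma 2.2 applies to $\mathcal V_k$, and Step 4 succeeds. □

We can now state the main upper bound.

**THEOREM 1.** *Assume L1 and A1. Let $\mathcal F$ have pseudo-dimension at most $m$ and track $J$ at level $(w,\alpha)$ along a schedule with*
$$\beta_K=\frac2\varepsilon\ln\frac8{\alpha p}.\tag{8}$$
*Let $P\ge P(8w,\alpha/32)$ be an integer. Then CMRAS with the choices (4) returns an $\varepsilon$-optimal solution with probability at least $1-\delta$. It uses at most $N\sum_{k=1}^KM_k$ observations.*

*Proof.* We have $f_0\in\mathcal V_0\subseteq\mathcal N(g_0;8w,\alpha/32)$, so $q_0$ exists by Lemma 2.2. By induction and Lemma 3.1, outside an event of probability $\delta/3$,
$$\int\min\{u_K,\tau q_{K-1}\}\ge1/2 .$$
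Let $G=\{x:g_0(x)>0,\ \beta_KJ(x)\ge\ln Z_K-\ln(4/\alpha)\}$. Outside $G$ we have $g_K\le\alpha g_0/4$, so $u_K(G^c)\le1/4$. Hence $q_{K-1}(G)\ge1/(4\tau)$, and the last sample misses $G$ with probability at most $e^{-N/(4\tau)}\le\delta/3$.

If the sample meets $G$, the accuracy of the estimates shows that the output $\hat x$ satisfies
$$\beta_KJ(\hat x)\ge\ln Z_K-\ln(8/\alpha).$$
By A1, $\ln Z_K\ge\beta_K(J^*-\varepsilon/2)+\ln p$. With (8), this gives $J(\hat x)\ge J^*-\varepsilon$. The remaining $\delta/3$ accounts for (5). □

For the lower bound we use *needle objectives* $J_A=2\varepsilon1_A$. At every temperature, the reference distribution of $J_A$ has the form
$$(1-\eta)g_0+\eta\,g_0(\cdot|A),\qquad0\le\eta<1 .\tag{9}$$
The following lemma is a standard change-of-measure argument.

**LEMMA 3.2.** *Let $A_1,\dots,A_Q$ be disjoint nonempty sets, with $Q\ge4$, and let the noise be additive $N(0,\sigma^2)$. Suppose an algorithm takes at most $T$ observations and, for each $J_{A_j}$, returns an $\varepsilon$-optimal solution with probability at least $3/4$. Then $T\ge\frac Q8(1+\sigma^2/\varepsilon^2)$.*

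*Proof.* Run the algorithm on $J\equiv0$, and let $n_j$ be the expected number of observations in $A_j$. Then $\sum_jn_j\le T$. Compare this run with the run on $J_{A_j}$. Their total variation distance is at most $n_j$, because they can be coupled until $A_j$ is first sampled. If $\sigma>0$, their KL distance is $2n_j\varepsilon^2/\sigma^2$, so by Pinsker's inequality the total variation distance is also at most $\varepsilon\sqrt{n_j}/\sigma$.

Success on $J_{A_j}$ requires an output in $A_j$. Averaging over $j$,
$$\frac34\le\frac1Q+\min\Big\{\frac TQ,\ \frac\varepsilon\sigma\sqrt{\frac TQ}\Big\},$$
where the second term of the minimum is omitted if $\sigma=0$. Thus $T\ge Q\max\{1/2,\sigma^2/(4\varepsilon^2)\}$. □

**THEOREM 2.** *Let $\mathcal F$ be any family, and let $Q$ be an integer with $8\le Q\le P(w,\alpha)$. There are an initial density $g_0$ and a finite set of objectives with the following properties.*

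*(a) Each objective satisfies A1 with $p=1/(4Q)$, and is tracked at level $(2w,\alpha/5)$ along every schedule.*

*(b) Under additive $N(0,\sigma^2)$ noise, any algorithm that returns an $\varepsilon$-optimal solution with probability at least $3/4$ for each objective needs at least $\frac Q{16}(1+\sigma^2/\varepsilon^2)$ observations.*

*Proof.* Take $h,f^j,A_j$ from Definition 2. Put $v_j=f^j(\cdot|A_j)\le wf^j$, and choose densities $s_j\le\min\{h/\alpha,wf^j\}$. Let
$$g_0=\frac h2+\frac1{2Q}\sum_jv_j .$$
At least $Q/2$ indices have $h(A_j)\le2/Q$. For each of them put $A_j'=\{x\in A_j:h(x)\le4v_j(x)/Q\}$. Then $v_j(A_j\setminus A_j')\le Qh(A_j)/4\le1/2$, and
$$\frac{v_j}{2Q}\le g_0\le\frac{5v_j}{2Q}\quad\text{on }A_j'.$$
Consequently $g_0(A_j')\ge1/(4Q)$. Moreover, $v_j'=v_j(\cdot|A_j')$ satisfies $v_j'\le2wf^j$ and $v_j'\le5g_0(\cdot|A_j')$.

Consider the objective $J_{A_j'}$. If $g_k$ has weight $\eta$ in (9), set $u_k=(1-\eta)s_j+\eta v_j'$. Then $u_k\le2wf^j$ and $u_k\le5g_k/\alpha$. So the constant sequence $f_k=f^j$ tracks the objective, which proves (a). Lemma 3.2 gives (b). □

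Fix $\mathcal F$, the parameters, and a schedule satisfying (8). Let $T^*$ be the least number of observations with which an algorithm that knows $g_0$ can succeed with probability $3/4$ on all problems satisfying L1, A1, and tracking at level $(w,\alpha)$. The two theorems give the following characterization.

**COROLLARY 1.** *Let $w\ge2$ and $\alpha\le1/5$. Put $P_-=\min\{P(w/2,5\alpha),\lfloor1/(4p)\rfloor\}$ and $P_+=P(8w,\alpha/32)$. If $P_-\ge8$, then*
$$\frac{P_-}{16}\ \le\ \frac{T^*}{1+\sigma^2/\varepsilon^2}\ \le\ C\,Km\,P_+\ln^2\!\Big(\frac8{\alpha p}\Big)\ln^2(2KmP_+).$$

**Remark 2:** If $P_+$ is finite, then, apart from the length of the schedule, the cost depends on $1/p$ only through its logarithm. If $P(w/2,5\alpha)$ is infinite, then no algorithm improves on the order $1/p$ of blind search, even though good models exist at every iteration.

## 4. Examples

We now estimate the branching numbers of standard families. For $r\ge1$, call $H(r)$ a *widening bound* if every model $f$ has an associated density $\tilde f$ such that
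$$f'\in\mathcal F,\quad\int\min\{f,f'\}\ge e^{-r},\quad f'(A)\ge e^{-r}\quad\Longrightarrow\quad\tilde f(A)\ge1/H(r).\tag{10}$$

**LEMMA 4.1.** *$P(w,\alpha)\le(2/\alpha)\,H(\ln(3w/\alpha))$.*

*Proof.* Take $h,f^j,A_j$ from Definition 2, and densities $s_j=\phi_jh\le\min\{h/\alpha,wf^j\}$. Then $0\le\phi_j\le1/\alpha$ and $E_h\phi_j=1$.

Let $I$ be a maximal set of indices with $E_h\phi_i\phi_j\le1/2$ for distinct $i,j\in I$. From
$$|I|^2\le E_h\Big(\sum_{i\in I}\phi_i\Big)^2\le|I|/\alpha+|I|^2/2$$
we get $|I|\le2/\alpha$. Every $j$ has $E_h\phi_i\phi_j>1/2$ for some $i\in I$, possibly $i=j$. Since $\phi_i\phi_j\le\min\{\phi_i,\phi_j\}/\alpha$, this gives $\int\min\{f^i,f^j\}\ge\alpha/(2w)$. By (10), each $i\in I$ accounts for at most $H(\ln(3w/\alpha))$ of the disjoint sets. □

To verify (10) we use Hölder's inequality in the form
$$f'(A)^{1+t}\le\tilde f(A)^t\,I_t,\qquad I_t:=\int (f')^{1+t}\tilde f^{-t},\qquad0<t\le1.\tag{11}$$

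The initial density in Theorem 2 need not be a model. In the examples it can be. We say that $\mathcal F$ *hides $Q$ needles at distance $D$* if there are $g_0\in\mathcal F$ and $Q$ disjoint sets of positive $g_0$-probability for which every distribution (9) is within KL distance $D$ of a model. If $Q\ge4$, Lemma 3.2 then shows that objectives fitted within $D$ require $\frac Q8(1+\sigma^2/\varepsilon^2)$ observations.

### 4.1. Continuous Optimization

**PROPOSITION 4.1. (Multivariate Normal)** *Let $\mathcal F$ consist of the nonsingular normal densities on $\Re^n$.*

*(a) $H(r)=\exp(C\min\{r^2e^{2r},nr\})$ is a widening bound.*

*(b) Let $a\ge22$ and $Q=\lfloor\frac12\exp(\min\{a^2,n\}/32)\rfloor$. Then $P(a,1)\ge Q$, and $\mathcal F$ hides $Q$ needles at distance $\ln(30a^2)$, each of initial probability at least $e^{-a^2}$.*

*Proof.* (a) Put $\Lambda=4(r+1)e^{2r}$. For $f=N(\mu,\Sigma)$, let $\tilde f$ be the equal mixture of $f$ and $N(\mu,2\Lambda\Sigma)$. It suffices to treat the two components separately.

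After an affine change of coordinates, $f=N(0,I)$ and $f'$ has independent coordinates $N(\mu_i,\lambda_i)$. Splitting the space at $|x_i|=b:=\sqrt{2(r+1)}$ gives
$$e^{-r}\le\int\min\{f,f'\}\le e^{-b^2/2}+b\sqrt{2/(\pi\lambda_i)},$$
so $\lambda_i\le\Lambda$. Also $\int\sqrt{ff'}\ge e^{-r}$, which reads
$$\sum_i\Big[d(\lambda_i)+\frac{\mu_i^2}{4(1+\lambda_i)}\Big]\le r,\qquad d(\lambda):=\frac12\ln\frac{1+\lambda}{2\sqrt\lambda}.\tag{12}$$

For the component $f$, take $t=1/(2\Lambda)$ in (11), and put $y_i=t(\lambda_i-1)\le1/2$. A Gaussian integral gives
$$\ln I_t=\sum_i\Big[-\frac12\ln(1-y_i)-\frac t2\ln\lambda_i+\frac{t(1+t)\mu_i^2}{2(1-y_i)}\Big].$$
The last term is at most $\mu_i^2/\Lambda\le2\mu_i^2/(1+\lambda_i)$. Since $-\ln(1-y)\le y+y^2$ for $y\le1/2$, the first two terms sum to at most
$$\tfrac t2(\lambda_i-1-\ln\lambda_i)+\tfrac12y_i^2 .$$
This expression is $O(\ln(1/\lambda_i))$ for $\lambda_i<1/2$, is $O((\lambda_i-1)^2)$ on $[1/2,2]$, and is at most $1$ on $(2,\Lambda]$. In each range it is at most $Cd(\lambda_i)$. Hence $\ln I_t\le Cr$ by (12), and (11) gives $f(A)\ge e^{-Cr\Lambda}$.

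For the component $N(0,2\Lambda I)$, the logarithm of the largest ratio of $f'$ to this density is
$$\sum_i\Big[\frac12\ln\frac{2\Lambda}{\lambda_i}+\frac{\mu_i^2}{2(2\Lambda-\lambda_i)}\Big]\le Cnr,$$
by (12) and $\frac12\ln(1/\lambda)\le2d(\lambda)+\ln2$. So this component gives $A$ probability at least $e^{-Cnr}$.

(b) There are unit vectors $e_1,\dots,e_Q$ with $\langle e_i,e_j\rangle\le1/2$ for $i\ne j$. Indeed, a pair of normalized random sign vectors violates this with probability at most $e^{-n/8}$. Let $g_0=N(0,I)$ and $f^j=N(0,I+(a^2-1)e_je_j^T)$, and define the disjoint sets
$$A_j=\{x:\langle x,e_j\rangle\ge a,\ \langle x,e_i\rangle<a\text{ for all }i\ne j\}.$$
Under either $g_0$ or $f^j$, condition on a value of $\langle x,e_j\rangle$ in $[a,3a/2]$. Each other projection is normal with mean at most $3a/4$ and variance at most $1$. So $A_j$ has conditional probability at least $1-Qe^{-a^2/32}\ge1/2$.

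A standard normal variable lies in $[1,3/2]$ with probability greater than $1/11$, so $f^j(A_j)\ge1/22$. Together with $g_0\le af^j$, this proves $P(a,1)\ge Q$.

Integrating over $[a,a+1/a]$ gives $g_0(A_j)\ge e^{-a^2/2-5/4}/(2a\sqrt{2\pi})\ge e^{-a^2}$. On $A_j$ we have $g_0/f^j\le ae^{(1-a^2)/2}$, and so $g_0(\cdot|A_j)\le30a^2f^j$. Thus every distribution (9) is at most $30a^2f^j$. □

In fixed dimension the branching number is finite and invariant under affine maps. This has the following consequence.

**COROLLARY 2.** *Let $J$ be measurable on a known convex body in $\Re^n$. Suppose there is an unknown convex function $\varphi$ on the body, with values in $[0,V]$ and minimum $0$, such that*
$$J\ge J^*-\varphi,\qquad\operatorname{vol}\{J\ge J^*-t\}\le\kappa\operatorname{vol}\{\varphi\le t\}\quad\text{for all }t>0 .$$
*Assume L1, let $\kappa\ge1$ and $V$ be known, and let $\ell=\ln(V/\varepsilon)\ge1$. Then CMRAS with normal models finds an $\varepsilon$-optimal solution with probability at least $1-\delta$ using*
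$$O\big((\ell+\sigma^2\ell^2/\varepsilon^2)\ln^2(\ell/\delta)\big)$$
*observations. The implied constant depends only on $n$ and $\kappa$.*

*Proof.* Let $g_0$ be uniform on the body, so that no point outside it is simulated. Put $\zeta(\beta)=\int e^{-\beta\varphi}g_0$ and $\pi_k=e^{-\beta_k\varphi}g_0/\zeta(\beta_k)$. Integrating over level sets gives $\int e^{\beta(J-J^*)}g_0\le\kappa\zeta(\beta)$, and hence $\pi_k\le\kappa g_k$.

Contract the body by a factor $\lambda\le1$ toward a minimizer of $\varphi$. Convexity gives $\zeta(\beta/\lambda)\ge\lambda^n\zeta(\beta)$, and also A1 with $p=(\varepsilon/(2V))^n$. Take $\alpha=1/(2\kappa)$ and $\beta_1=1/V$, and increase $\beta$ by factors $1+1/n$, stopping at the value (8). Then $\pi_k\le e\,\pi_{k-1}$.

Let $f_k$ be the normal density with the mean and covariance of $\pi_k$. A log-concave density with mean $0$ and identity covariance is bounded by a constant depending only on $n$ [14]. By Markov's inequality it also has mass at least $7/8$ on $\{\|x\|^2\le8n\}$. So for some $W=W(n)\ge1$, the sets $E_k=\{\pi_k>Wf_k\}$ satisfy $\pi_k(E_k)\le1/8$.

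It follows that $\pi_k(E_k\cup E_{k-1})\le(1+e)/8<1/2$, where $E_{-1}=\emptyset$. Let $u_k$ be $\pi_k$ conditioned on the complement of this union. This shows tracking at level $(6W,1/(2\kappa))$.

By Lemma 4.1 and Proposition 4.1, we may choose $P$ depending only on $n$ and $\kappa$. Finally $K=O(\ell)$ and $\sum_k\beta_k^2=O(\ell^2/\varepsilon^2)$, and Theorem 1 applies. □

**Remark 3:** The objective may be discontinuous and may have many global maxima. For example, every measurable $J$ between $J^*-\varphi$ and $J^*-\varphi/2$ qualifies, with $\kappa=2^n$. Partition methods achieve comparable rates when the near-optimal sets match the cells of a fixed partition [15], [2], or match boxes adapted along the coordinate axes [3]. Here the shape and orientation are unknown and may change with the scale. The result also extends the quadratic envelopes of [1] to unknown convex ones, with noise.

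### 4.2. Combinatorial Optimization

**PROPOSITION 4.2. (Independent Coordinates)** *Let $\mathcal F$ consist of the product distributions on $\{0,\dots,s-1\}^n$, with $n,s\ge2$.*

*(a) $H(r)=(ns)^{46(r+1)}$ is a widening bound.*

*(b) For integers $1\le d\le n/2$, we have $P((2e)^d,1)\ge\binom nd$. Moreover, $\mathcal F$ hides $\binom nd$ needles at distance $2d$, each of initial probability at least $(en)^{-d}$.*

*Proof.* (a) Let $\tilde f$ be the product distribution with marginals $\tilde f_i=(1-1/n)f_i+1/(ns)$. Such margins are common in estimation-of-distribution algorithms [12]. Put $t=1/\ln(ns)$. For $0\le y\le ns$,
$$y^{1+t}\le1+(1+t)(y-1)+11(\sqrt y-1)^2 .\tag{13}$$
For $y\le4$ this follows from $y^{1+t}\le ty^2+(1-t)y$ and $(y-1)^2\le9(\sqrt y-1)^2$. For $y>4$ it follows from $y^{1+t}\le ey\le4e(\sqrt y-1)^2$.

Write $\mathsf h(u,v)=\sum(\sqrt u-\sqrt v)^2$. From $\int\sqrt{ff'}\ge e^{-r}$ we get $\sum_i\mathsf h(f_i,f_i')\le2r$. Since $\mathsf h(f_i,\tilde f_i)\le2/n$, it follows that $\sum_i\mathsf h(f_i',\tilde f_i)\le4(r+1)$.

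Average (13) with $y=f_i'/\tilde f_i$ under $\tilde f_i$, and multiply over $i$. This gives $I_t\le e^{44(r+1)}$, and (11) completes the proof.

(b) Let $g_0$ have independent Bernoulli$(d/n)$ coordinates. For each set $S$ of $d$ coordinates, let $A_S$ consist of the indicator vector of $S$. Obtain $f^S$ from $g_0$ by making the coordinates in $S$ Bernoulli$(1/2)$. Then $g_0\le2^df^S$. Since $(1-d/n)^{n-d}\ge e^{-d}$, we also have $f^S(A_S)\ge(2e)^{-d}$ and $g_0(A_S)\ge(en)^{-d}$. Every distribution (9) is therefore at most $(2e)^df^S$, and both claims follow. □

Allowing dependence between neighboring coordinates changes the answer completely.

**PROPOSITION 4.3. (Markov Chains)** *Let $\mathcal F$ consist of the time-inhomogeneous Markov chains on $\{0,1,2\}^n$. Then $P(2,1)\ge2^n$, and $\mathcal F$ hides $2^n$ needles at every distance $D>0$.*

*Proof.* Let $\delta_0$ be the point mass at the all-zero string. For $x\in\{1,2\}^n$, the mixture $(\delta_0+\delta_x)/2$ is a Markov chain. Taking $h=\delta_0$ and $A_x=\{x\}$ proves the first claim.

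For the second, assume $D\le1$, and put $\zeta=D/(4n)$ and $\lambda=D/(2n\ln(1/\zeta))$. Let $U$ be uniform on $\{1,2\}^n$, and let $g_0=(1-\lambda)\delta_0+\lambda U\in\mathcal F$. Each distribution (9) has the form $a\delta_0+bU+c\delta_x$ with $b\le\lambda$.

Let $\pi$ be the product distribution on $\{1,2\}^n$ that changes each letter of $x$ with probability $\zeta$. Then $a\delta_0+(b+c)\pi$ is a Markov chain. By convexity, the KL distance to it is at most
$$b\,\mathcal D(U,\pi)+c\,\mathcal D(\delta_x,\pi)\le\lambda n\ln(1/\zeta)+2n\zeta=D.\qquad\square$$

### 4.3. Closed-Form Parameter Updating

For normal and product models, the KL projection used in SMRAS is moment matching. We show that moment matching attains the orders in Table 1, provided that several independent fits are widened and mixed.

Use schedule (2). Let $H$ and $\tilde f$ be as in Proposition 4.1 or 4.2, and set
$$r=C(D+1),\quad R=\lceil3\ln(3K/\delta)\rceil,\quad\tau=RH(r),\quad N'=\lceil200\tau L\rceil.$$
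Here $L=4n^2$ for normal models and $L=\lceil Cns\ln(ns)\rceil$ for product models. Start from $q_0=g_0$. At iteration $k$, perform the following trial $R$ times independently, computing weights as in Step 2, with $M_k$ from (4) for $N=2RN'$.

1. Draw $N'$ candidates from $q_{k-1}$ and compute their average weight $\bar\omega$.
2. Draw $N'$ more, and accept each with probability $\min\{1,\omega/(\tau\bar\omega)\}$.
3. Let $f$ be the model with the moments of the first $L$ accepted candidates. That is, use their mean and covariance, or their marginal frequencies. Return $\tilde f$. If $\bar\omega=0$ or fewer than $L$ candidates were accepted, return $g_0$.

Let $q_k$ be the average of the $R$ returned densities. Output the candidate of iteration $K$ with the largest estimate.

**LEMMA 4.2.** *If $f$ is fitted in this way to $L$ independent draws from a model $f^*$, then $E\exp(L\,\mathcal D(f,f^*)/2)\le e^L$.*

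*Proof.* For product models there are at most $(L+1)^{ns}$ possible fits. By the method of types, applied in each coordinate, a given fit $f$ has probability at most $e^{-L\mathcal D(f,f^*)}$. So the expectation is at most $(L+1)^{ns}\le e^L$.

For normal models we may assume $f^*=N(0,I)$. The fitted covariance has divisor $L$, and Bartlett's decomposition gives
$$2L\,\mathcal D(f,f^*)=\chi_0+L\sum_{i=1}^n\vartheta(\chi_i/L),\qquad\vartheta(y):=y-1-\ln y .$$
The variables $\chi_0,\dots,\chi_n$ are independent and chi-square. The first has $n(n+1)/2$ degrees of freedom, and $\chi_i$ has $L-i$ for $i\ge1$.

By Chernoff's bound, $U_i=\frac{L-i}2\vartheta(\frac{\chi_i}{L-i})$ satisfies $\Pr(U_i\ge u)\le2e^{-u}$, so $Ee^{2U_i/3}\le5$. We have $\vartheta(cy)\le\vartheta(y)+\ln(1/c)$ for $c\le1$, and $i\le L/4$. Hence $\frac L4\vartheta(\chi_i/L)\le\frac23U_i+\frac i3$. The logarithm of the required expectation is therefore at most
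$$\tfrac14n(n+1)\ln2+n\ln5+\tfrac16n(n+1)\le L.\qquad\square$$

**THEOREM 3.** *Let $\mathcal F$ be the normal or the product family, with $g_0\in\mathcal F$. Assume L1, A1, and $J^*-\int Jg_0\le V$. Suppose that $\mathcal F$ fits $J$ within $D$ along schedule (2), where $D$ and $V$ are known. Then the procedure above returns an $\varepsilon$-optimal solution with probability at least $1-\delta$. The numbers of observations and of elementary real operations are at most*
$$\Phi\cdot(1+\sigma^2/\varepsilon^2)\cdot\operatorname{poly}\big(n,\ln(2/p),\ln(2+V/\varepsilon),\ln(1/\delta)\big),$$
*where $\Phi=(ns)^{C(D+1)}$ for product models and $\Phi=\exp\big(\min\{e^{C(D+1)},\,Cn(D+1)\}\big)$ for normal models.*

*Proof.* As before, we may assume (5) at the price of probability $\delta/3$. We prove by induction that
$$\int(g_k-\tau q_k)^+\le1/8 .\tag{14}$$
This is clear for $k=0$. Assume it for $k-1$, and write $g=g_k$ and $q=q_{k-1}$. By Lemma 2.1, $\int\min\{g,\tau q\}\ge3/4$. Choose a model $f^*$ with $\mathcal D(g,f^*)\le D$, and consider one trial.

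Under $q$, the variable $\min\{g/q,\tau\}$ has mean at least $3/4$ and second moment at most $\tau$. Chebyshev's inequality gives $\bar\omega/z\ge1/2$ with probability at least $7/8$. Markov's inequality gives $\bar\omega/z\le16$ with probability at least $7/8$.

Condition on such a value of $\bar\omega$. The product of $q(x)$ and the acceptance probability at $x$ lies between $\min\{g,\tau q\}/(16\tau)$ and $4g/\tau$. If sampling were continued indefinitely, the accepted candidates would thus be independent, with a common density $h\le86g$. The acceptance rate is at least $1/(22\tau)$, so the first $L$ of them arrive within $N'$ draws with probability at least $7/8$.

By (1), $\int h\ln^+(h/f^*)\le\ln86+86(D+1)$. Let $t_0$ be eight times this bound. With probability at least $7/8$, the first $L$ accepted points satisfy $\prod_i h(X_i)/f^*(X_i)\le e^{Lt_0}$. Change the measure from $h$ to $f^*$ and apply Lemma 4.2. The probability that this inequality holds while $\mathcal D(f,f^*)>2t_0+4$ is at most
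$$e^{Lt_0}\,e^L\,e^{-L(t_0+2)}=e^{-L}\le1/8 .$$
So each trial produces a fit with $\mathcal D(f,f^*)\le2t_0+4$ with probability at least $3/8$. At least one trial does so, except with probability $(5/8)^R\le\delta/(3K)$.

For that fit, the inequality $\int\min\{f,f^*\}\ge\frac12e^{-\mathcal D(f,f^*)}$ [17, Lemma 2.6] gives $\int\min\{f,f^*\}\ge e^{-r}$, if the constant in $r$ is large enough. The set $E=\{g>\tau q_k\}$ has $\tilde f(E)\le Rq_k(E)<1/H(r)$. By (10), $f^*(E)<e^{-r}$. Then (1) gives
$$g(E)\le\tfrac1{16}+e^{16(D+1)-r}\le\tfrac18,$$
which proves (14).

At the last iteration, $\int\min\{g_K,\tau q_{K-1}\}\ge3/4$. Take the set $G$ from the proof of Theorem 1, with $\alpha=1/2$. Since $g_K(G^c)\le1/8$, we have $q_{K-1}(G)\ge1/(2\tau)$, and that proof shows that the output is $\varepsilon$-optimal with the stated probability.

There are $2KRN'$ candidates in all. Each needs $M_k$ observations and a number of further operations polynomial in $n$, $R$, and the alphabet size. Lemma 2.1 and the widening bounds give the stated cost. □

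**Remark 4:** The dependence on $D$ cannot be improved by any algorithm, apart from the constant multiplying $D$. For product models with $2\le D\le\sqrt n$, Proposition 4.2 with $d=\lfloor D/2\rfloor$ gives the lower bound $n^{\Omega(D)}(1+\sigma^2/\varepsilon^2)/8$. For normal models with $D$ large and $n\ge e^D$, Proposition 4.1 with $a^2=e^D/30$ gives $\exp(\Omega(e^D))(1+\sigma^2/\varepsilon^2)$.

## 5. Conclusions and Future Research

The existence of good models makes search efficient to the extent that the model family has a small branching number. When that number is finite and the family has finite pseudo-dimension, a fixed sample size suffices for the whole run, and it grows only logarithmically with the number of iterations. When the number is large, no algorithm can exploit the models in the worst case. Enlarging a family improves its fit but can raise its branching number exponentially, so both should enter the choice of a model.

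Several questions remain. The bounds in Corollary 1 differ by the factors $K$ and $m$, and we do not know when these are needed. Our constants are large and have not been optimized, and we have not tested the algorithms numerically. It would be useful to choose the family and the level $(w,\alpha)$ from the data, and to find further families for which the covering step can be computed efficiently.
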